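\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathcal{Z}}
\newcommand{\problem}[4]{\medskip\noindent\textbf{#1} (\textbf{#2}):\\
\hspace*{1.5em}\textsc{Instance}: #3\\
\hspace*{1.5em}\textsc{Question}: #4\par\medskip}

\title{A short proof that improving legibility\\
of natural deduction proofs is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formal proof is easier to read when many of its steps use the line just
above them. P\k{a}k proved that reordering the steps to obtain a given
number of such references is NP-complete, even if the proof graph has no
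shortcuts and all its in-degrees and out-degrees are at most~$2$. We give
a short proof of this theorem with the same restrictions. The reduction
starts from Feedback Arc Set and replaces each arc by a zigzag of five
arcs. It has linear size, and its correctness is checked one zigzag at a
time.
\end{abstract}

\section{Introduction}

\subsection{Motivations}

The steps of a natural deduction proof can usually be written in many
orders. A proof checker accepts all of them, but a human reader prefers an
order in which premises stand next to their uses. P\k{a}k~\cite{Pak}
expressed this preference as two decision problems, the 1st and 2nd Method
of Improving Legibility (MIL), and connected both with a graph problem,
Acyclic Hamiltonian Partition (AHP). His main theorem says that Feedback
Arc Set reduces to AHP, and that AHP is NP-complete for acyclic digraphs
with in-degrees and out-degrees at most~$2$
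\cite[Theorems 5.10 and 5.11]{Pak}. His digraphs have no shortcuts, so
both MIL problems are NP-complete as well.

The proof in~\cite{Pak} is long. It starts from a restricted form of
Feedback Arc Set and, for a digraph with $m$ arcs, replaces every vertex
by an $(m+1)\times(m+1)$ grid. It then classifies the smallest partitions
of a grid. Its main part is an exchange argument, in three steps and four
cases, which brings an arbitrary partition to a normal form on each grid
without creating a cycle.

We prove the same theorem with a path in place of each grid. The input
digraph needs no degree restriction, and no normal form is needed. The
reason is that the arcs of our graph split into disjoint zigzags, one for
each input arc. In \emph{every} ordering of the proof, a zigzag supplies
at most three references to the preceding line, and it supplies three only
if its input arc points forward. The only result quoted in the proof is
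the NP-completeness of Feedback Arc Set~\cite{Karp}.

\subsection{Related works}

An acyclic digraph without shortcuts is the Hasse diagram of a partial
order, and the optimum of AHP is then one more than the \emph{jump number}
of that order; see Chein and Habib~\cite{CH}. Without the degree bound,
the theorem therefore goes back to Pulleyblank~\cite{Pul}, who proved that
the jump number is NP-hard. Hardness is known for orders of height
two~\cite{BH}, for chordal bipartite orders~\cite{Mul}, for interval
orders~\cite{Mit} and, by recent work of Soto and Telha~\cite{ST}, for
two-dimensional interval orders. These statements do not bound the
degrees.

In height two the problem amounts to finding a largest matching without
alternating cycles~\cite{CC}, also called a uniquely restricted
matching~\cite{GHL}. Mishra~\cite{Mis} proved this APX-complete for
bipartite graphs of maximum degree~$3$, which gives hardness of AHP with
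the bound $3$ in place of~$2$. Height two cannot give the bound~$2$, since
the underlying graph would be a disjoint union of paths and cycles. (We
quote \cite{Pul} and \cite{Mis} from the accounts in \cite{ST}
and~\cite{CSZ}.) The only earlier proof with the bound~$2$ that we know of
is P\k{a}k's.

Several ingredients below are borrowed. From~\cite{Pak} we take the choice
of Feedback Arc Set, the plan of joining vertex gadgets through a new
source for each arc, and the elementary Lemmas~\ref{count}
and~\ref{partition}, which we prove again. Viewing the arcs between
consecutive elements as a matching is classical for the jump
number~\cite{CC}, and spreading the arcs at a vertex along a path is a
standard way to lower degrees. Our contribution is the zigzag construction
and its analysis.

\medskip

Section~\ref{graphs} fixes the model of proofs. Sections~\ref{mil}
and~\ref{ahp} state the three problems and express them through a single
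quantity. Section~\ref{main} contains the reduction. Section~\ref{other}
records two by-products, and Section~\ref{end} concludes.

\section{Graph representation of proofs}\label{graphs}

As in~\cite{Pak}, a proof is modelled by a directed acyclic graph (DAG)
$G=\langle V,E\rangle$ together with a set $E_1\subseteq E$. The vertices
are the steps, and an arc $\langle x,y\rangle$, also written $x\to y$,
requires $x$ to come before~$y$. The arc lies in $E_1$ if $y$ cites $x$ as
a premise. An arc $x\to y$ is a \emph{shortcut} if $G$ also has a directed
path from $x$ to $y$ with at least two arcs.

A \emph{topological sorting} of $G$ is a bijection
$\tau:V\to\{1,\dots,|V|\}$ such that $\tau(x)<\tau(y)$ for all arcs
$x\to y$. We call the arc $x\to y$ \emph{tight} if $\tau(y)=\tau(x)+1$,
and we write $t(\tau)$ for the number of tight arcs. Since $\tau$ is
injective, two distinct arcs with a common tail or a common head are never
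both tight.

\section{Formulation of the legibility problems}\label{mil}

The tight arcs that lie in $E_1$ form vertex-disjoint paths. Counting the
remaining vertices as one-vertex paths, we obtain a partition $\pi_\tau$
of $V$ into intervals of~$\tau$. Its classes are the maximal passages in
which each step after the first cites the preceding one. Let $c(\tau)$ be
the number of arcs of $E_1$ whose ends lie in different classes.

\problem{1st Method of Improving Legibility}{1st MIL}
{A DAG $G=\langle V,E\rangle$, a set $E_1\subseteq E$, an integer
$1\le K\le|V|$.}
{Is $|\pi_\tau|\le K$ for some topological sorting $\tau$?}

\problem{2nd Method of Improving Legibility}{2nd MIL}
{A DAG $G=\langle V,E\rangle$, a set $E_1\subseteq E$, an integer
$1\le L\le|E_1|$.}
{Is $c(\tau)\le L$ for some topological sorting $\tau$?}

Both problems are in NP, with $\tau$ as the certificate. We prove hardness
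already for $E_1=E$, and we assume this equality from now on.

\begin{lem}\label{count}
Every topological sorting $\tau$ satisfies $|\pi_\tau|=|V|-t(\tau)$. If
$G$ has no shortcuts, then also $c(\tau)=|E|-t(\tau)$.
\end{lem}
\begin{proof}
A class with $r$ vertices contains $r-1$ tight arcs, and every tight arc
lies inside a class. Any other arc inside a class would be a shortcut.
\end{proof}

\section{Acyclic Hamiltonian Partition}\label{ahp}

A partition $\pi$ of $V$ is \emph{Hamiltonian} if each class is the vertex
set of a directed path in~$G$. Its \emph{quotient} is the digraph on $\pi$
with an arc from $P$ to $Q\ne P$ whenever some arc of $G$ leads from $P$
to~$Q$. The partition is \emph{acyclic} if its quotient is.

\problem{Acyclic Hamiltonian Partition}{AHP}
{A DAG $G=\langle V,E\rangle$, an integer $1\le K\le|V|$.}
{Does $G$ have an acyclic Hamiltonian partition with at most $K$ classes?}

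\begin{lem}\label{partition}
A DAG has an acyclic Hamiltonian partition with at most $K$ classes if and
only if it has a topological sorting $\tau$ with $t(\tau)\ge|V|-K$. In
particular, AHP is in NP.
\end{lem}
\begin{proof}
Given $\tau$, the partition $\pi_\tau$ is Hamiltonian and has
$|V|-t(\tau)$ classes. It is acyclic because its classes are intervals
of~$\tau$. Given $\pi$, list its classes in a topological order of the
quotient, and each class along its path. Arcs inside a class point forward
because $G$ is acyclic. So the list is a topological sorting, and the
$|V|-|\pi|$ arcs of the paths are tight.
\end{proof}

\section{The NP-completeness of the three problems}\label{main}

We reduce from the following problem, which Karp~\cite{Karp} proved
NP-complete.

\problem{Feedback Arc Set}{FAS}
{A digraph $D=\langle W,A\rangle$, an integer $k$.}
{Can $D$ be made acyclic by deleting at most $k$ arcs?}

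Put $n=|W|$ and $m=|A|$. Every loop has to be deleted, so after adjusting
$k$ we may assume that $D$ has no loops. We may also assume $0\le k<m$,
the other cases being trivial.

In a linear order of $W$, an arc $\langle u,v\rangle$ is \emph{forward} if
$u$ precedes $v$, and \emph{backward} otherwise. The answer to FAS is yes
if and only if some linear order has at most $k$ backward arcs. Indeed,
deleting the backward arcs leaves a DAG. Conversely, if deleting some arcs
leaves a DAG, then only deleted arcs can be backward in a topological
order of that DAG.

\subsection{The gadgets and the DAG $\Z(D)$}

At each $v\in W$, number the outgoing arcs $0,\dots,d^+(v)-1$ and the
incoming arcs $0,\dots,d^-(v)-1$, in the order of the input.

\begin{defi}
The digraph $\Z(D)$ has vertices $v_i$ for $v\in W$ and
$-d^-(v)\le i\le d^+(v)$, and vertices $p_e,q_e$ for $e\in A$. Each
$e=\langle u,v\rangle\in A$, with number $i$ at $u$ and number $j$ at $v$,
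contributes the five arcs
\begin{equation}\label{zigzag}
u_{i+1}\longleftarrow u_i\longrightarrow q_e\longleftarrow p_e
\longrightarrow v_{-j}\longleftarrow v_{-j-1},
\end{equation}
which we call the \emph{zigzag of $e$} (see Fig.~\ref{fig}). There are no
other arcs.
\end{defi}

The first and last arcs of the zigzags fit together into the directed
paths
\[
S_v:\quad v_{-d^-(v)}\to\dots\to v_{-1}\to v_0\to v_1\to\dots\to
v_{d^+(v)}\qquad(v\in W),
\]
which we call \emph{spines}. The spines have $n+2m$ vertices and $2m$
arcs, and each of these arcs lies in exactly one zigzag. Hence the zigzags
are arc-disjoint, and $\Z(D)$ has $n+4m$ vertices and $5m$ arcs.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex]
\node (u0) at (0,0) {$u_0$};
\node (ui) at (2,0) {$u_i$};
\node (uj) at (4,0) {$u_{i+1}$};
\node (vk) at (7,0) {$v_{-j-1}$};
\node (vj) at (9,0) {$v_{-j}$};
\node (v0) at (11,0) {$v_0$};
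\node (q) at (4.3,1.4) {$q_e$};
\node (p) at (6.7,1.4) {$p_e$};
\draw[->,dotted,thick] (u0)--(ui);
\draw[->,dotted,thick] (vj)--(v0);
\draw[->,very thick] (ui)--(uj);
\draw[->,very thick] (vk)--(vj);
\draw[->,very thick] (p)--(q);
\draw[->] (ui)--(q);
\draw[->] (p)--(vj);
\end{tikzpicture}
\caption{The zigzag of $e=\langle u,v\rangle$. The bold arcs are the only
three that can be tight together. Dotted arrows are parts of the spines,
possibly of length zero.}
\label{fig}
\end{figure}

\begin{lem}\label{shape}
$\Z(D)$ is a DAG without shortcuts, and all its in-degrees and out-degrees
are at most~$2$.
\end{lem}
\begin{proof}
Each $p_e$ is a source of out-degree~$2$, and each $q_e$ is a sink of
in-degree~$2$. Deleting them leaves the disjoint spines, so $\Z(D)$ is
acyclic. Besides its spine arcs, $v_i$ has at most one outgoing arc (for
the arc numbered $i$ leaving~$v$) and at most one incoming arc (for the
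arc numbered $-i$ entering~$v$).

A directed path with at least two arcs runs along one spine, except that
it may start at some $p_e$ and may end at some~$q_f$. A spine has no
chords, and $p_e$ and $q_f$ each have just one neighbour on the spines. So
an arc joining the ends of the path could only be $p_e\to q_f$, with
$e=f$. Then $p_e$ and $q_e$ are attached to the same spine, so $e$ is a
loop, which was excluded.
\end{proof}

\subsection{A sorting of $\Z(D)$ determined by an order of $D$}

\begin{lem}\label{complete}
If a linear order of $W$ has $b$ backward arcs, then $\Z(D)$ has a
topological sorting $\tau$ with $t(\tau)\ge 3m-b$.
\end{lem}
\begin{proof}
List the spines one after another in the given order. For each forward arc
$e=\langle u,v\rangle$, insert the pair $p_e,q_e$ directly after~$S_u$.
For each backward arc $e$, put $p_e$ at the beginning of the list and
$q_e$ at its end. For every $e=\langle u,v\rangle$, the vertex $p_e$ now
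precedes $q_e$ and $S_v$, and $q_e$ follows~$S_u$. So the list is a
topological sorting. The $2m$ spine arcs are tight, and so are the $m-b$
arcs $p_e\to q_e$ with $e$ forward.
\end{proof}

For example, let $D$ consist of $e=\langle u,v\rangle$ and
$f=\langle v,u\rangle$, and let $u$ precede~$v$. With bars between the
classes of $\pi_\tau$, the list is
\[
p_f\mid u_{-1}\,u_0\,u_1\mid p_e\,q_e\mid v_{-1}\,v_0\,v_1\mid q_f .
\]

\subsection{An order of $D$ determined by a sorting of $\Z(D)$}

\begin{lem}\label{sound}
Let $\tau$ be any topological sorting of $\Z(D)$. Order the vertices
$v\in W$ by increasing $\tau(v_0)$, and let $b$ be the number of backward
arcs. Then $t(\tau)\le 3m-b$.
\end{lem}
\begin{proof}
Neighbouring arcs in~\eqref{zigzag} have a common tail or a common head,
so they are not both tight. Hence the zigzag of $e=\langle u,v\rangle$ has
at most three tight arcs, and if it has three, they are the first, third
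and fifth. In that case $p_e\to q_e$ is tight, so
\[
\tau(u_0)\le\tau(u_i)<\tau(q_e)=\tau(p_e)+1\le\tau(v_{-j})\le\tau(v_0),
\]
and $e$ is forward. Thus the zigzag of a backward arc has at most two
tight arcs, and $t(\tau)\le 3(m-b)+2b$.
\end{proof}

\begin{thm}\label{theorem}
FAS reduces in logarithmic space to each of AHP, 1st MIL and 2nd MIL. All
three problems are NP-complete, even for DAGs without shortcuts whose
in-degrees and out-degrees are at most~$2$, and with $E_1=E$ in the two
MIL problems.
\end{thm}
\begin{proof}
By Lemmas~\ref{complete} and~\ref{sound}, the pair $D,k$ is a yes-instance
of FAS if and only if some topological sorting of $\Z(D)$ has at least
$3m-k$ tight arcs. Put
\[
K=(n+4m)-(3m-k)=n+m+k,\qquad L=5m-(3m-k)=2m+k .
\]
These lie in the required ranges because $0\le k<m$. By Lemma~\ref{shape},
$\Z(D)$ satisfies the stated restrictions. By Lemmas~\ref{count}
and~\ref{partition}, the condition on tight arcs is equivalent to a
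positive answer for $\Z(D)$ in AHP with bound $K$, in 1st MIL with
bound~$K$, and in 2nd MIL with bound~$L$. Writing down $\Z(D)$, $K$ and
$L$ only requires counting vertices and arcs of the input, which takes
logarithmic space. Membership in NP was noted in Sections~\ref{mil}
and~\ref{ahp}.
\end{proof}

\section{Other consequences of the reduction}\label{other}

The proof of the main theorem is complete. The construction also gives two
statements that do not appear in~\cite{Pak}.

\begin{cor}
Theorem~\ref{theorem} remains true if, in addition, every vertex is
incident with at most three arcs.
\end{cor}
\begin{proof}
Only the vertices $v_0$ can be incident with four arcs. Replace each $v_0$
by a new spine arc $v_0'\to v_0''$, where $v_0'$ receives the incoming
arcs and $v_0''$ the outgoing ones. Lemma~\ref{shape} holds as before. The
$n$ new arcs lie in no zigzag, and all are tight in the sorting of
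Lemma~\ref{complete}. So Lemmas~\ref{complete} and~\ref{sound}, with $W$
ordered by $\tau(v_0'')$ in the latter, hold with $3m+n-b$ in place
of~$3m-b$. The numbers of vertices and arcs also grow by~$n$, so $K$ and
$L$ are unchanged.
\end{proof}

P\k{a}k proposes the approximation of AHP as future work. To limit what is
possible, we quote the inapproximability of Maximum Acyclic
Subgraph~\cite{PY,ALMSS}: there is a $\delta>0$ such that, unless
$\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every
loopless digraph, a linear order with at least $1-\delta$ times the
largest possible number of forward arcs.

\begin{cor}
Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time approximation
scheme for finding a smallest acyclic Hamiltonian partition, even in DAGs
without shortcuts whose in-degrees and out-degrees are at most~$2$.
\end{cor}
\begin{proof}
Discard the isolated vertices of $D$, so that $n\le 2m$. Let $b^*$ be the
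least number of backward arcs in a linear order. Comparing an order with
its reverse gives $b^*\le m/2$. By Lemmas~\ref{partition}, \ref{complete}
and~\ref{sound}, the optimum for $\Z(D)$ is
$n+m+b^*\le 7m/2\le 7(m-b^*)$. Lemmas~\ref{partition} and~\ref{sound} turn
an acyclic Hamiltonian partition $\pi$, in polynomial time, into an order
with at most $|\pi|-n-m$ backward arcs. If $|\pi|$ is at most
$1+\delta/7$ times the optimum, this order has at most
$b^*+\delta(m-b^*)$ backward arcs, and hence at least $(1-\delta)(m-b^*)$
forward arcs.
\end{proof}

\section{Conclusion}\label{end}

The hardness of both legibility problems follows from one identity. If a
loopless digraph $D$ has $m$ arcs and its smallest feedback arc set has
size $b^*$, then the largest number of tight arcs in a topological sorting
of $\Z(D)$ is $3m-b^*$. The upper bound is a sum of bounds for the
individual zigzags and holds for every sorting, which is why no exchange
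argument is needed. The identity rules out an approximation scheme for AHP
unless $\mathrm P=\mathrm{NP}$, but it does not determine the best
achievable approximation ratio.

\begin{thebibliography}{99}

\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{J. ACM} 45 (1998), 501--555.

\bibitem{BH} V.~Bouchitt\'e and M.~Habib. NP-completeness properties about
linear extensions. \emph{Order} 4 (1987), 143--154.

\bibitem{CC} G.~Chaty and M.~Chein. Ordered matchings and matchings
without alternating cycles in bipartite graphs. \emph{Utilitas Math.} 16
(1979), 183--187.

\bibitem{CSZ} J.~Chaudhary, I.~Sau and M.~Zehavi. A parameterized
perspective on uniquely restricted matchings. arXiv:2508.12004, 2025.

\bibitem{CH} M.~Chein and M.~Habib. The jump number of dags and posets: an
introduction. \emph{Ann. Discrete Math.} 9 (1980), 189--194.

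\bibitem{GHL} M.~C.~Golumbic, T.~Hirst and M.~Lewenstein. Uniquely
restricted matchings. \emph{Algorithmica} 31 (2001), 139--154.

\bibitem{Karp} R.~M.~Karp. Reducibility among combinatorial problems. In
\emph{Complexity of Computer Computations}, Plenum Press, 1972, 85--103.

\bibitem{Mis} S.~Mishra. On the maximum uniquely restricted matching for
bipartite graphs. \emph{Electron. Notes Discrete Math.} 37 (2011),
345--350.

\bibitem{Mit} J.~Mitas. Tackling the jump number of interval orders.
\emph{Order} 8 (1991), 115--132.

\bibitem{Mul} H.~M\"uller. Alternating cycle-free matchings. \emph{Order}
7 (1990), 11--21.

\bibitem{Pak} K.~P\k{a}k. Improving legibility of natural deduction proofs
is not trivial. \emph{Log. Methods Comput. Sci.} 10(3:23) (2014), 1--30.

\bibitem{PY} C.~H.~Papadimitriou and M.~Yannakakis. Optimization,
approximation, and complexity classes. \emph{J. Comput. System Sci.} 43
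(1991), 425--440.

\bibitem{Pul} W.~R.~Pulleyblank. On minimizing setups in precedence
constrained scheduling. Technical report, 1981.

\bibitem{ST} J.~A.~Soto and C.~Telha. The jump number of two-dimensional
interval orders is NP-complete. arXiv:2612.29080, 2026.

\end{thebibliography}
\end{document}
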